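\documentclass[12pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Informational Robustness \\ of Markov Correlated Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hara, Ito, and Koh study discounted dynamic games with finitely many players, actions, states, and signals, in which latent shocks and signals are redrawn each period given a public state. Their main theorem says that Markov correlated equilibria are exactly the decision rules that Markov perfect equilibria induce when players may receive extra signals within each period. We give a short, self-contained proof. The original argument passes through auxiliary static games and cites both the one-shot deviation principle and a theorem of Bergemann and Morris. Ours reads both inclusions off one telescoping identity.
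\end{abstract}

\section{Introduction} \label{sec:introduction}

This paper gives a short proof of the theorem behind informationally robust estimation of dynamic games. Let $G$ be a discounted dynamic game with finitely many players, actions, and states, whose latent state is redrawn each period given the public state. Let $S$ describe the finitely many signals that the players are known to receive within a period. Theorem 1 of \citet*{HIK2025}, henceforth HIK, states that
\begin{equation}\label{eqn:intro}
\mathcal{P}^{\mathit{MCE}}_{a\vert x,\varepsilon,\tau}(G,S)=\bigcup_{S^*\succsim_E S}\mathcal{P}^{\mathit{MPE}}_{a\vert x,\varepsilon,\tau}(G,S^*).
\end{equation}
On the right are the Markov perfect equilibrium predictions under all ways $S^*$ of adding within-period signals to $S$. On the left are the Markov correlated equilibria, which are defined by finitely many obedience inequalities. An analyst can therefore allow for unknown information without searching over information structures.

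HIK prove \eqref{eqn:intro} by reduction to a static problem. They attach a static game to each strategy profile and another to each decision rule. They translate the dynamic solution concepts into static ones by the one-shot deviation principle, show that the two static games agree, and apply Theorem 1 of \citet{BM2016} in each direction. Most of the work is done by the two cited results.

The main point of this paper is that the reduction can be skipped. We let a deviating player first draw the action that her original strategy prescribes, which we call her \emph{plan}, and then decide whether to override it. However she has behaved in the past, the current plans are distributed according to the induced decision rule. A telescoping sum then gives
\begin{equation}\label{eqn:intro.identity}
\text{gain from a deviation}=\sum_{t\ge1}\delta^{t-1}\,\E\big[\text{value of action played}-\text{value of plan}\big],
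\end{equation}
where $\delta$ is the discount factor and values are computed from the decision rule alone. If the player overrides one plan in the first period, the right-hand side is the expression in one obedience inequality. If the extra signals are the plans themselves, every term is a nonnegative combination of such expressions. These two observations are the two inclusions in \eqref{eqn:intro}. The proof keeps HIK's assumptions and conclusion, and it invokes no result from game theory or dynamic programming.

\subsubsection*{Related Literature}

The closest work is HIK. The theorem first appeared in \citet{Koh2022}, with the same static reduction, and we know of no other proof.

The tools we use are classical. Treating recommendations as signals, and testing an equilibrium by relabeling a player's own action, are the ideas of the revelation principle \citep{Aumann1987,Forges1986,Myerson1986}. The expansion in our proof is the one used by \citet{BM2016}. The telescoping sum is the usual verification argument of discounted dynamic programming, where the one-shot deviation principle also originates \citep{Blackwell1965}. In particular, \eqref{eqn:intro.identity} is a variant of the performance difference lemma of \citet{KL2002}. Our contribution is to write that identity relative to the player's plan, so that it does the work of HIK's three lemmas and of both results they cite.

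Several papers study obedience in other dynamic models. \citet{MR2023} characterize the equilibrium outcomes of all expansions of a game with finitely many stages. Their mediator may condition on the whole history, and obedience is by definition tested against all dynamic strategies. \citet{GH2003} work with state-by-state correlated equilibria of Markov games with complete information, and \citet{ZZ2021} give an obedience principle for a Markov game in which agents select their signals. \citet{SN2026} characterize sequentially rational obedience by one-period inequalities, using backward induction in a finite-horizon model with complete information.

Section \ref{sec:theory} sets out the model, states the identity and the theorem, and compares the two proofs. Section \ref{sec:identification} records the consequence for identified sets, and Section \ref{sec:conclusion} closes. Appendix \ref{sec:proofs} contains the proofs in full.

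\section{Theory of Markov Correlated Equilibrium} \label{sec:theory}

The model and the solution concepts are those of HIK, and we largely keep their notation.

\subsection{Setup}

A \emph{basic game} $G$ has players $i\in\mathcal{I}$, action profiles $a\in\mathcal{A}=\times_i\mathcal{A}_i$, public states $x\in\mathcal{X}$, and latent states $\varepsilon\in\mathcal{E}$. It also specifies flow payoffs $u_i(a,x,\varepsilon)$, a prior $\psi_{\varepsilon\vert x}$, a transition kernel $f_{x'\vert a,x,\varepsilon}$, and a discount factor $\delta\in[0,1)$. An \emph{information structure} $S$ has signal profiles $\tau\in\mathcal{T}=\times_i\mathcal{T}_i$ and a kernel $\pi_{\tau\vert x,\varepsilon}$. All of these sets are finite.

Period $t=1,2,\dots$ opens at a publicly known state $x_t$. Nature draws $\varepsilon_t$ from $\psi$ and then $\tau_t$ from $\pi$. Each player $i$ sees $\tau_{it}$, all players act at once, and $x_{t+1}$ is drawn from $f$. A player's payoff is the expected sum of her flow payoffs, with weight $\delta^{t-1}$ on period $t$. Players have perfect recall. They may observe any part of what happened in earlier periods, and the proof does not depend on which part.

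\subsection{Markov Perfect Equilibrium}

A \emph{strategy} selects a distribution over actions in each period as a function of everything the player has observed. It is \emph{Markov} if it has the form $\beta_i(a_i\vert x,\tau_i)$, with $x$ and $\tau_i$ the current state and signal. A \emph{Markov perfect equilibrium} is a subgame perfect profile $\beta$ of Markov strategies.

Against Markov opponents, the problem that a player faces from the start of any period is a copy of the game begun at that period's public state. Subgame perfection thus means that, from every initial state, no player $i$ has a strategy, Markov or not, that pays more than $\beta_i$ against $\beta_{-i}$.\footnote{It is equivalent to require optimality after each signal of positive probability. The payoff before the signal is the average of the payoffs after it, and a player can deviate after one signal while following $\beta_i$ after the others.}

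\subsection{Markov Correlated Equilibrium}

A \emph{decision rule} is a map $\sigma:\mathcal{X}\times\mathcal{E}\times\mathcal{T}\to\Delta(\mathcal{A})$, read as a mediator's rule for recommending actions. At state $x$ it generates the distribution
\[
p^\sigma_{\varepsilon,\tau,a\vert x}\equiv\psi_{\varepsilon\vert x}\,\pi_{\tau\vert x,\varepsilon}\,\sigma_{a\vert x,\varepsilon,\tau}.
\]
Its ex-ante and outcome-specific value functions are defined by the linear system
\begin{align}
V_i^\sigma(x)&=\sum_{\varepsilon,\tau,a}p^\sigma_{\varepsilon,\tau,a\vert x}\,v_i^\sigma(a,x,\varepsilon),\label{eqn:V}\\
v_i^\sigma(a,x,\varepsilon)&=u_i(a,x,\varepsilon)+\delta\sum_{x'}f_{x'\vert a,x,\varepsilon}\,V_i^\sigma(x'),\label{eqn:v}
\end{align}
which has exactly one solution because $\delta<1$.

\begin{definition}
A decision rule $\sigma$ is a \emph{Markov correlated equilibrium} of $(G,S)$ if, for all $i$, $x$, $\tau_i$, and $a_i,b\in\mathcal{A}_i$,
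\begin{equation}\label{eqn:obedience}
D_i^\sigma(x,\tau_i,a_i,b)\equiv\sum_{\varepsilon,\tau_{-i},a_{-i}}p^\sigma_{\varepsilon,\tau,a\vert x}\big[v_i^\sigma(b,a_{-i},x,\varepsilon)-v_i^\sigma(a,x,\varepsilon)\big]\le0.
\end{equation}
\end{definition}

These are the \emph{obedience} inequalities. A player with signal $\tau_i$ who is told to play $a_i$ does not prefer $b$ when she evaluates outcomes by $v_i^\sigma$.

\subsection{Informational Robustness}

\begin{definition}[Expansion]
An \emph{expansion} $S^*\succsim_E S$ gives each player $i$ the signal $(\tau_i,\tilde\tau_i)$. The profile $\tau$ is drawn as in $S$, and the extra signals $\tilde\tau$ are then drawn from a kernel $\lambda_{\tilde\tau\vert x,\varepsilon,\tau}$ on a finite set $\times_i\tilde{\mathcal{T}}_i$. A Markov profile $\beta$ of $(G,S^*)$ \emph{induces} the decision rule
\begin{equation}\label{eqn:induce}
\sigma_{a\vert x,\varepsilon,\tau}=\sum_{\tilde\tau}\lambda_{\tilde\tau\vert x,\varepsilon,\tau}\prod_{j\in\mathcal{I}}\beta_j(a_j\vert x,\tau_j,\tilde\tau_j).
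\end{equation}
\end{definition}

We write $\mathcal{P}^{\mathit{MPE}}_{a\vert x,\varepsilon,\tau}(G,S^*)$ for the set of decision rules induced by Markov perfect equilibria of $(G,S^*)$, and $\mathcal{P}^{\mathit{MCE}}_{a\vert x,\varepsilon,\tau}(G,S)$ for the set of Markov correlated equilibria of $(G,S)$.

Fix a Markov profile $\beta$ of $(G,S^*)$. We describe a \emph{deviation} by player $i$ as follows. In each period every player $j$, including $i$, independently and privately draws a \emph{plan} $a_{jt}$ from $\beta_j(\cdot\vert x_t,\tau_{jt},\tilde\tau_{jt})$. The opponents play their plans. Player $i$ plays an action $b_t$, drawn from a distribution that may depend on her observations and on her current plan. Every strategy is a deviation that ignores the plan. Conversely, averaging over the current plan turns a deviation into a strategy with the same distribution of play. Deviations and strategies therefore achieve the same payoffs.

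\begin{lemma}[Payoff from a deviation]\label{lemma:identity}
Let a Markov profile $\beta$ of $(G,S^*)$ induce $\sigma$. Starting from $x_1=x$, any deviation by player $i$ pays her
\begin{equation}\label{eqn:identity}
V_i^\sigma(x)+\sum_{t\ge1}\delta^{t-1}\,\E[g_t],\quad\text{where } g_t\equiv v_i^\sigma(b_t,a_{-i,t},x_t,\varepsilon_t)-v_i^\sigma(a_t,x_t,\varepsilon_t).
\end{equation}
\end{lemma}

Lemma \ref{lemma:identity} is an accounting identity and assumes no optimality. The term $g_t$ is the bracket in \eqref{eqn:obedience}, evaluated along the path of play. The lemma thus links equilibrium in $(G,S^*)$ directly to obedience in $(G,S)$, and HIK's theorem follows.

\begin{theorem}[Informational robustness; HIK, Theorem 1]\label{thm:main}
For every basic game $G$ and information structure $S$ as above,
\[
\mathcal{P}^{\mathit{MCE}}_{a\vert x,\varepsilon,\tau}(G,S)=\bigcup_{S^*\succsim_E S}\mathcal{P}^{\mathit{MPE}}_{a\vert x,\varepsilon,\tau}(G,S^*).
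\]
\end{theorem}

As in HIK, no distribution needs full support, signals may be correlated across players, and the transition may depend on the latent state.

\subsection{Relationship to the Original Proof}

Table \ref{tab:comparison} lists the steps of HIK's proof, including those inside the two results it cites, and shows what becomes of each.

\begin{table}[htb!]
\centering
\caption{Steps of the two proofs}\label{tab:comparison}
\medskip
\small
\begin{tabular}{p{0.57\linewidth}p{0.33\linewidth}}
\toprule
Original proof & This proof\\
\midrule
Build two static games and restate both solution concepts in them (HIK, Lemmas 1 and 2) & Not needed\\
\addlinespace
One-shot deviation principle: truncate a deviation, then induct on its length \citep[Section 4.2]{FT1991} & Replaced by the telescoping sum \eqref{eqn:identity}\\
\addlinespace
Show that $\beta$ and $\sigma$ have the same value function (HIK, Lemma 3) & The same sum with all $g_t=0$\\
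\addlinespace
Bergemann and Morris, necessity: aggregate best-response inequalities over the extra signals & The same sum with $g_t=0$ for $t\ge2$\\
\addlinespace
Bergemann and Morris, sufficiency: use recommendations as signals & Kept, and verified from the same sum\\
\bottomrule
\end{tabular}
\end{table}

A quicker proof of the one-shot deviation principle would shorten only the second row. The other savings come from comparing the action played with the plan. The one-shot deviation principle yields conditions at the information sets $(x,\tau_i,\tilde\tau_i)$, in terms of the value function of $\beta$, and these must still be converted into conditions on $\sigma$. The identity \eqref{eqn:identity} is in terms of $\sigma$ from the outset, so there is nothing to convert.

The difficulty has not been moved into a citation. At $\delta=0$, our argument is itself a proof of the Bergemann--Morris theorem. With one player and no latent state or signals in $(G,S)$, it proves that a stationary policy with no profitable one-shot deviation is optimal.

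\section{Informationally Robust Identification} \label{sec:identification}

The econometric form of the theorem, which is HIK's Corollary 1 and Theorem 3, follows at once. Let $(G^\theta)_{\theta\in\Theta}$ be basic games with common sets of players, actions, and states, and let $\phi:\mathcal{X}\to\Delta(\mathcal{A})$ be the observed conditional choice probabilities. Let $\Theta_I^{\mathit{MCE}}(S)$ collect the $\theta$ for which some Markov correlated equilibrium of $(G^\theta,S)$ generates $\phi$. Define $\Theta_I^{\mathit{MPE}}(S^*)$ in the same way from Markov perfect equilibria of $(G^\theta,S^*)$.

\begin{corollary}[Choice probabilities and identified sets]\label{cor:identification}
For each $\theta$, the Markov correlated equilibria of $(G^\theta,S)$ generate the same set of conditional choice probabilities as the Markov perfect equilibria of the games $(G^\theta,S^*)$ with $S^*\succsim_E S$. Consequently,
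\[
\Theta_I^{\mathit{MCE}}(S)=\bigcup_{S^*\succsim_E S}\Theta_I^{\mathit{MPE}}(S^*).
\]
\end{corollary}

\section{Conclusion} \label{sec:conclusion}

We have derived the informational robustness of Markov correlated equilibrium from one identity for the payoff of a deviation. The argument rests on a single feature of the model: given the public state, past play does not affect the joint distribution of the current shocks, signals, and plans. This can fail when shocks or signals persist across periods. Such models lie outside HIK's theorem and outside our proof.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lemma:identity}}

\begin{proof}
Let $h_t$ consist of $x_t$ and everything realized before period $t$. The period-$t$ draws from $\psi$, $\pi$, $\lambda$, and $\beta$ depend on $h_t$ only through $x_t$. By \eqref{eqn:induce}, under any deviation,
\begin{equation}\label{eqn:law}
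\Pr\big((\varepsilon_t,\tau_t,a_t)=(\varepsilon,\tau,a)\,\big\vert\,h_t\big)=p^\sigma_{\varepsilon,\tau,a\vert x_t}.
\end{equation}
Hence $\E[v_i^\sigma(a_t,x_t,\varepsilon_t)]=\E[V_i^\sigma(x_t)]$ by \eqref{eqn:V}. The state $x_{t+1}$ is drawn from $f$ at the profile $(b_t,a_{-i,t})$ actually played, so \eqref{eqn:v} gives
\[
\E[g_t]=\E[u_i(b_t,a_{-i,t},x_t,\varepsilon_t)]+\delta\,\E[V_i^\sigma(x_{t+1})]-\E[V_i^\sigma(x_t)].
\]
Multiply by $\delta^{t-1}$ and sum over $t$. The series converge absolutely because $u_i$ and $V_i^\sigma$ are bounded and $\delta<1$. The $u_i$ terms add up to the payoff from the deviation, and the $V_i^\sigma$ terms telescope to $-V_i^\sigma(x)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Suppose $\beta$ induces $\sigma$. Following $\beta_i$ means $b_t=a_{it}$, and so $g_t=0$, in every period. By Lemma \ref{lemma:identity}, the gain of any deviation over $\beta_i$ is therefore $\sum_t\delta^{t-1}\E[g_t]$.

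$(\supseteq)$ Let a Markov perfect equilibrium $\beta$ of $(G,S^*)$ induce $\sigma$, and fix $i,x,\tau_i,a_i,b$. Start at $x$. Let player $i$ always play her plan, except that she plays $b$ in period 1 if $(\tau_{i1},a_{i1})=(\tau_i,a_i)$. Her gain is $\E[g_1]$, which equals $D_i^\sigma(x,\tau_i,a_i,b)$ by \eqref{eqn:law}. In equilibrium the gain is at most zero, so \eqref{eqn:obedience} holds.

$(\subseteq)$ Let $\sigma$ satisfy \eqref{eqn:obedience}. Take $\tilde{\mathcal{T}}_j=\mathcal{A}_j$ and $\lambda=\sigma$, and let each $\beta_j$ play the extra signal. Then $\beta$ induces $\sigma$, and player $i$'s signal in period $t$ is $(\tau_{it},a_{it})$. Any deviation thus draws $b_t$ from a distribution of the form $\gamma_t(\cdot\vert h_t,\tau_{it},a_{it})$. By \eqref{eqn:law} and \eqref{eqn:obedience},
\[
\E[g_t\vert h_t]=\sum_{\tau_i,a_i,b}\gamma_t(b\vert h_t,\tau_i,a_i)\,D_i^\sigma(x_t,\tau_i,a_i,b)\le0
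\]
for every $t$. No deviation gains from any initial state, so $\beta$ is a Markov perfect equilibrium.
\end{proof}

\subsection{Proof of Corollary \ref{cor:identification}}

\begin{proof}
By \eqref{eqn:induce}, a profile $\beta$ and the rule $\sigma$ it induces generate the same conditional choice probabilities, namely $\sum_{\varepsilon,\tau}p^\sigma_{\varepsilon,\tau,a\vert x}$. Theorem \ref{thm:main}, applied to $G^\theta$, gives the first claim. Collecting the $\theta$ for which $\phi$ lies in this common set gives the second.
\end{proof}

\end{document}
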